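\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\renewcommand{\rho}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\operatorname{W}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\PRd}{\mathcal P_2(\R^d)}
\newcommand{\Lr}{L^2(\rho_0)}
\newcommand{\dd}{\mathop{}\!\mathrm d}
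\newcommand{\midd}{\,|\,}

\title[Regularity limits the speed of drifting]{The regularity of a gradient drift field limits the speed of drifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dumont, Lacombe and Vialard study an implicit form of Gauss--Newton drifting for divergences with a convex lift, and ask for other well-behaved divergences. We study how well the \emph{explicit} scheme, run on the whole space of maps, can perform over all divergences whose lift has a Lipschitz gradient.
If the drift field has $s>1$ derivatives in space and the target has a density bounded below on some cube, the worst-case Wasserstein error after $k$ steps is at least of order $k^{-1/(s-1)}$.
For the standard Gaussian target and every $s\geq3$, we construct a divergence whose best iterate attains this rate.
At $s=1$ the obstruction disappears: for targets bounded above and below on a convex body, a weak transport cost satisfies a Polyak--\L{}ojasiewicz inequality on bounded densities, and the scheme converges linearly from them.
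Finally, every compactly supported target, even a singular one, admits for every $s$ a divergence for which the scheme converges from all absolutely continuous initial laws, at rate $k^{-1/(6s+22)}$ if the initial entropy is finite.
\end{abstract}
\maketitle

\section{Introduction}

A one-step generative model is a map $f\in\Lr$ that should send an absolutely continuous source $\rho_0$ to a target $\gamma\in\PRd$. Drifting \cite{deng} trains it by repeatedly regressing the model on its own samples, displaced along a vector field. We consider drift fields that derive from a \emph{divergence}, that is, a function $F:\PRd\to[0,\infty)$ vanishing exactly at $\gamma$. Its \emph{lift} is $\widetilde F(f)\coloneqq F(f_*\rho_0)$.
\smallskip

\noindent\textbf{Gauss--Newton drifting.}
Dumont, Lacombe and Vialard \cite{dlv} identify the Gauss--Newton scheme on the drifting loss with a natural gradient descent. Each step projects $-\nabla\widetilde F$ onto the tangent space of the model. For an unconstrained model and drift fields $V_\mu$, the scheme is
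\begin{equation}\label{eq:scheme}
f_{k+1}=f_k+\tau V_{\mu_k}\circ f_k,\qquad \mu_k\coloneqq f_k{}_*\rho_0 .
\end{equation}
They point out that an explicit scheme calls for a Lipschitz gradient, which few divergences have. They therefore analyze an implicit version, assuming that $\widetilde F$ is convex on a set of maps, and they ask for other divergences that are convex, satisfy a Polyak--\L{}ojasiewicz (P\L) inequality, or converge for some other reason. We ask how far this search can go when the explicit scheme is kept.

\begin{definition}[Admissible divergences]\label{def:adm}
A divergence $F$, with drift fields $V_\mu:\R^d\to\R^d$ indexed by $\mu\in\PRd$, is \emph{admissible} with constant $L$ if $\widetilde F$ is Fr\'echet differentiable on all of $\Lr$, its gradient is $L$-Lipschitz and equals $-V_{f_*\rho_0}\circ f$, and every $V_\mu$ is $L$-Lipschitz. We then say that it has \emph{order} $1$. It has \emph{order} $s>1$ if moreover, for some $L_s<\infty$ and $m=\lfloor s\rfloor+1$,
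\[
|\Delta_h^mV_\mu(x)|\leq L_s|h|^s\quad\text{for all }\mu,x,h,\qquad\text{where }\Delta_hu\coloneqq u(\cdot+h)-u .
\]
\end{definition}

This is the Hölder--Zygmund way of having $s$ bounded derivatives. We always take $0<\tau\leq1/L$, so that
\begin{equation}\label{eq:descent}
F(\mu_{k+1})\leq F(\mu_k)-\tfrac\tau2\|V_{\mu_k}\|_{\mu_k}^2 .
\end{equation}

\begin{example}[Usual divergences]
The squared Maximum Mean Discrepancy (MMD) with a Gaussian kernel \cite{arbel} is admissible of every order. The KL divergence is not admissible. Neither is $\W_2^2(\cdot,\gamma)$ when $\gamma$ is not a Dirac mass, since its lift is not differentiable at constant maps.
\end{example}

\begin{remark}[No global convexity or P\L{} inequality]\label{rem:atoms}
If $f_0$ is constant, so are all the $f_k$. Convexity of $\widetilde F$, or a P\L{} inequality on all of $\Lr$, would make these constants converge to a zero of $\widetilde F$. An admissible divergence thus has neither property unless $\gamma$ is a Dirac mass, and some assumption on $\mu_0$ is needed for convergence.
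\end{remark}

\noindent\textbf{Results.}
We measure speed by the worst-case error
\[
\cE_k\coloneqq\sup\Big\{\min_{j\leq k}\W_2(\mu_j,\gamma)\;:\;\tfrac12\gamma\leq\mu_0\leq2\gamma\Big\}.
\]
\begin{enumerate}[(i),leftmargin=*]
\item If $\gamma$ has a density bounded below on some cube, \emph{every} admissible divergence of order $s>1$ has $\cE_k\geq ck^{-1/(s-1)}$ (Proposition~\ref{prop:lower}).
\item For the standard Gaussian target and every $s\geq3$, some admissible divergence of order $s$ has $\cE_k\leq Ck^{-1/(s-1)}$ (Proposition~\ref{prop:sharp}).
\item For targets with a density bounded above and below on a convex body, an admissible divergence of order $1$ satisfies a P\L{} inequality on bounded densities, and the scheme converges linearly from them (Proposition~\ref{prop:linear}). By (i), order $1$ is the largest at which $\cE_k$ can decay geometrically for these targets.
\item For every compactly supported target and every $s\geq1$, some admissible divergence of order $s$ gives convergence from every absolutely continuous $\mu_0$, at rate $k^{-1/(6s+22)}$ under finite entropy (Proposition~\ref{prop:universal}).
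\end{enumerate}
Proposition~\ref{prop:nets} transfers the convergence statements to growing classes of networks.
\smallskip

\noindent\textbf{Earlier work.}
The closest results concern given families of divergences. On the torus, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{chizat} prove exponential convergence of the Coulomb MMD flow between densities bounded above and below, through a maximum principle. The Coulomb kernel is singular, so this divergence is not admissible. For smoother Riesz kernels they prove local polynomial rates. For uniform targets, Lin and Rigollet \cite{lin} obtain global convergence of the energy for spectrally nonnegative kernels from an entropy inequality. Energy kernels are studied in \cite{rsw}, and the Sinkhorn divergence between Gaussians in \cite{hardion}. St\'ephanovitch and Aamari \cite{steph} prove polynomial lower bounds for kernel drifts at a fixed scale and accelerate them with a multihead construction.

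Oscillating initial data are the usual source of such lower bounds; see \cite[Rem.~1.6]{chizat}. We use them too, but replace the analysis of a given kernel by an energy estimate that holds for all admissible divergences. Our constructions start from weak optimal transport \cite{grst,abc} and the structure theorem of Gozlan and Juillet \cite{gj}. The observation behind (iii) and (iv) is that, with suitable weights, the weak transport drift expands volume wherever the optimal plan splits mass.

\section{A lower bound for all gradient drift fields}

\begin{proposition}[Smooth drift fields are slow]\label{prop:lower}
Assume that $\gamma\geq a\mathbf 1_Q\dd x$ for some cube $Q$ and some $a>0$. Let $F$ be admissible of order $s>1$. Then there is $c>0$, depending only on $d,s,a,Q,L_s$, such that
\[
\cE_k\geq c\,(1+k\tau)^{-1/(s-1)}\qquad\text{for all }k\geq0 .
\]
\end{proposition}

\begin{proof}
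We build a law at distance of order $h$ from $\gamma$ whose divergence is $O(h^{s+1})$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ and let $\zeta\coloneqq\Delta^m_{-e_1}\chi$, a nonzero function supported in $(0,m+1)^d$. For small $h>0$, choose $n\asymp h^{-d}$ points $z$ such that the cubes $z+h(0,m+1)^d$ are disjoint and contained in $Q$. Set
\[
\mathbf j(x)\coloneqq h\sum_z\zeta\Big(\frac{x-z}h\Big)e_1,\qquad \theta\coloneqq\Div\mathbf j,\qquad \nu_t\coloneqq\gamma-t\theta\dd x\quad(0\leq t\leq1).
\]
We normalize $\chi$, independently of $h$, so that $|\theta|\leq a/2$. Then $\nu_t$ is a probability measure between $\gamma/2$ and $2\gamma$. The function $h\theta$ is $C$-Lipschitz and $\int h\theta\dd(\gamma-\nu_1)=h\int\theta^2\geq ch$. Hence
\begin{equation}\label{eq:far}
\W_2(\nu_1,\gamma)\geq\W_1(\nu_1,\gamma)\geq c_0h .
\end{equation}

The flow $\Phi_t$ of the smooth field $\mathbf j/(a-t\theta)$ sends $a\mathbf 1_Q$ to $(a-t\theta)\mathbf 1_Q$. As $\rho_0$ is atomless, there are a map $g$ and a set $A$ with $g_*\rho_0=\gamma$ and $g_*(\rho_0|_A)=a\mathbf 1_Q\dd x$. Let $g_t$ equal $\Phi_t\circ g$ on $A$ and $g$ elsewhere. This is a $C^1$ curve in $\Lr$ with laws $\nu_t$. The chain rule and a discrete integration by parts give
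\[
F(\nu_1)=-\int_0^1\!\!\int\langle V_{\nu_t},\mathbf j\rangle\dd x\dd t
=-h\sum_z\int_0^1\!\!\int\big\langle\Delta^m_{he_1}V_{\nu_t}(x),e_1\big\rangle\,\chi\Big(\frac{x-z}h\Big)\dd x\dd t\leq Ch^{s+1}.
\]
Start the scheme from $\mu_0=\nu_1$. By \eqref{eq:descent} and the Cauchy--Schwarz inequality, for all $j\leq k$,
\[
\W_2(\mu_j,\mu_0)\leq\tau\sum_{i<k}\|V_{\mu_i}\|_{\mu_i}\leq\sqrt{2k\tau F(\mu_0)}\leq C\sqrt{k\tau}\,h^{(s+1)/2}.
\]
This is at most $c_0h/2$ when $h$ is a small enough multiple of $(1+k\tau)^{-1/(s-1)}$. We conclude with \eqref{eq:far}.
\end{proof}

\section{Admissible divergences with convergence guarantees}

\subsection{A weak transport cost}
From now on $b\coloneqq8d$. All three constructions use the quadratic transport cost with a discount on the conditional variance. Costs of this type appear in \cite{abc}.

\begin{definition}[Discounted transport cost]
For $\mu,\gamma\in\PRd$, let
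\[
\cB(\mu\midd\gamma)\coloneqq\frac12\inf_{X\sim\mu,\;Y\sim\gamma}\E\Big[\big|\E[Y|X]-X\big|^2+\Big(1-\frac1b\Big)|\xi|^2\Big],\qquad\xi\coloneqq Y-\E[Y|X].
\]
\end{definition}

By orthogonality, the expectation above equals
\begin{equation}\label{eq:norm}
\Big(1-\frac1b\Big)\E|Y-X|^2+\frac1b\,\E\big|\E[Y-X|X]\big|^2 .
\end{equation}
In particular $\frac78\W_2^2\leq2\cB\leq\W_2^2$, so $\cB(\cdot\midd\gamma)$ is a divergence. The next two lemmas are proved in Appendix~\ref{app:proofs}. Part (a) below is essentially a rescaled form of \cite[Th.~1.2]{gj}; see also \cite{bbp}.

\begin{lemma}[Structure of $\cB$]\label{lem:structure}
Let $\mu,\gamma,\gamma'\in\PRd$.
\begin{enumerate}[(a),leftmargin=*]
\item There are an optimal pair $(X,Y)$ and a $b$-Lipschitz map $T$, the gradient of a convex function on $\R^d$, such that almost surely $\E[Y|X]=T(X)$ and
\begin{equation}\label{eq:flat}
T(X+t\xi/b)=T(X)+t\xi\qquad\text{for all }t\in[0,1].
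\end{equation}
\item $\cB(\cdot\midd\gamma)$ is admissible with constant $b$ and drift field $v\coloneqq T-\id$. Moreover,
\begin{equation}\label{eq:split}
\|v\|_\mu^2\leq2\cB(\mu\midd\gamma)\leq\|v\|_\mu^2+\E|\xi|^2 .
\end{equation}
\item $\sqrt{2\cB}$ is $1$-Lipschitz for $\W_2$ in each argument, and
\[
\|\nabla\widetilde\cB(f\midd\gamma)-\nabla\widetilde\cB(f\midd\gamma')\|_{\rho_0}^2\leq\big(2b\|f\|_{\rho_0}+\|\id\|_\gamma+\|\id\|_{\gamma'}\big)\W_2(\gamma,\gamma').
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Adding noise]\label{lem:noise}
Let $0<\alpha\leq1$ and $\eta>0$. For $X\sim\mu$ and an independent standard Gaussian $N$, let $\mu'$ be the law of $\alpha X+\eta N$, and let $v$ be the drift field of $\cB(\cdot\midd\gamma)$ at $\mu'$. The lift of $\mu\mapsto\cB(\mu'\midd\gamma)$ has a $b$-Lipschitz gradient. Its drift field $U(x)=\alpha\,\E\,v(\alpha x+\eta N)$ is smooth and $b$-Lipschitz, and for $m\geq1$,
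\[
|\Delta_h^mU|\leq C_{d,m}\min\{|h|,|h|^m\eta^{1-m}\},\qquad
\max\big\{\|U\|_\mu^2,\ \eta^2\|DU\|_\mu^2\big\}\leq2\cB(\mu'\midd\gamma).
\]
\end{lemma}

\subsection{The lower bound is attained}

\begin{proposition}[Optimal rate for $s\geq3$]\label{prop:sharp}
Let $\gamma$ be the standard Gaussian measure and let $s\geq3$. There are an admissible divergence of order $s$, a step size $\tau$ and a constant $C$, all depending only on $d$ and $s$, such that
\[
\sum_{k\geq0}\min\{1,\W_2(\mu_k,\gamma)\}^{s-1}\leq C\,\KL(\mu_0\midd\gamma).
\]
In particular $\cE_k\leq C'k^{-1/(s-1)}$ for $k\geq1$, which matches Proposition~\ref{prop:lower}.
\end{proposition}

We average $\cB$ along the Ornstein--Uhlenbeck semigroup. By the flow interchange principle of \cite{mms}, the dissipation of the relative entropy is then a derivative along that semigroup, and its integral telescopes.

\begin{proof}
\emph{The divergence.} For $X\sim\mu$, let $X_t\coloneqq e^{-t}X+\eta_tN$, where $\eta_t^2\coloneqq1-e^{-2t}$ is at least $t/2$ on $[0,1]$. Let $P_t\mu$ be the law of $X_t$. With $p\coloneqq(s-3)/2\geq0$, set
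\[
F_t(\mu)\coloneqq\cB(P_t\mu\midd\gamma),\qquad F(\mu)\coloneqq\int_0^1t^pF_t(\mu)\dd t,\qquad M(\mu)\coloneqq\sup_{0<t\leq1}t^pF_t(\mu).
\]
Let $v_t$ and $U_t$ be the fields that Lemma~\ref{lem:noise} associates with $F_t$. They depend continuously on $t>0$, locally uniformly in space: the $v_t$ are equi-Lipschitz, $t\mapsto v_t(X_t)$ is continuous in $L^2$, and $P_t\mu$ has full support. So $\widetilde F$ has a $b$-Lipschitz gradient, with $b$-Lipschitz drift field $V_\mu=\int_0^1t^pU_t\dd t$. This field has order $s$, because $m>s=2p+3$ gives
\[
|\Delta_h^mV_\mu|\leq C|h|\int_0^{|h|^2}t^p\dd t+C|h|^m\int_{|h|^2}^\infty t^{p+(1-m)/2}\dd t\leq C|h|^s .
\]

Apply the same noise $N$ to both members of an optimal pair $(X,Y)$. Then $Y_t\sim\gamma$ and $Y_t-X_t=e^{-t}(Y-X)$. Since $X_t$ is a function of $(X,N)$, the $L^2$ norm of $\E[Y-X|X_t]$ is at most that of $\E[Y-X|X]$. By \eqref{eq:norm} and the semigroup property,
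\begin{equation}\label{eq:contract}
F_{t+u}(\mu)\leq e^{-2u}F_t(\mu)\qquad(t,u\geq0).
\end{equation}
Write $w\coloneqq\W_2(\mu,\gamma)$. For $t\leq1$ we have $\W_2(P_t\mu,\mu)\leq tw+3\sqrt{dt}$, which is at most $w/2$ for $t=\min\{1,w^2\}/(144d)$. For this $t$ we get $F_t(\mu)\geq cw^2$. As $F_t$ is nonincreasing in $t$,
\begin{equation}\label{eq:Mlower}
M(\mu)\geq c\min\{1,w\}^{s-1},\qquad F(\mu)\geq c\min\{1,w\}^{s+1}.
\end{equation}
Since $F(\gamma)=0$, this shows that $F$ is a divergence.

\emph{Dissipation.} For $t>0$, the curve $X_t$ is $C^1$ in $L^2$, with derivative $-e^{-t}X+e^{-2t}\eta_t^{-1}N$. The chain rule and Gaussian integration by parts give
\[
-\partial_tF_t(\mu)=\E\langle v_t(X_t),\partial_tX_t\rangle=\int\big(\Div U_t-\langle x,U_t\rangle\big)\dd\mu .
\]
This quantity is nonnegative by \eqref{eq:contract}. For $0<t_0\leq1/2$ we therefore have
\[
I(\mu)\coloneqq\int\big(\Div V_\mu-\langle x,V_\mu\rangle\big)\dd\mu=-\int_0^1t^p\,\partial_tF_t\dd t\geq t_0^p(F_{t_0}-F_1)\geq(1-e^{-1})\,t_0^pF_{t_0}.
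\]
As $t^pF_t\leq F_{1/2}$ on $[1/2,1]$, it follows that $I(\mu)\geq cM(\mu)$. On the other hand, Lemma~\ref{lem:noise} gives
\[
\|V_\mu\|_\mu+\|DV_\mu\|_\mu\leq C\int_0^1t^{p-1/2}\sqrt{F_t}\dd t\leq C\sqrt{M(\mu)} .
\]

For $\tau\leq1/(2b)$, the map $S=\id+\tau V_\mu$ is a $C^1$ diffeomorphism. The matrix $DV_\mu$ is symmetric, and $\log(1+u)\geq u-u^2$ for $u\geq-1/2$. If $\KL(\mu\midd\gamma)<\infty$, a change of variables yields
\begin{align*}
\KL(S_*\mu\midd\gamma)-\KL(\mu\midd\gamma)&=\int\Big(\frac{|S(x)|^2-|x|^2}2-\log\det DS(x)\Big)\dd\mu(x)\\
&\leq-\tau I(\mu)+\tau^2\big(\|V_\mu\|_\mu^2+\|DV_\mu\|_\mu^2\big)\leq-\tau(c-C\tau)M(\mu).
\end{align*}
Fix $\tau$ small, sum along the iterates and use \eqref{eq:Mlower}. For the last assertion, note that $\mu_0\leq2\gamma$ implies $\KL(\mu_0\midd\gamma)\leq\log2$ and $\W_2(\mu_0,\gamma)\leq C$.
\end{proof}

\subsection{Linear convergence with a Lipschitz drift field}
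The next result provides a P\L{} inequality of the kind sought in \cite{dlv}, on a set that the scheme preserves. By Remark~\ref{rem:atoms}, some such restriction is necessary. The target density need not be continuous or log-concave.

\begin{proposition}[P\L{} inequality and linear rate]\label{prop:linear}
Let $\gamma$ be concentrated on a convex body $\Omega$, with density between $a>0$ and $M$ there. There is $C=C(d,\Omega,a,M)$ such that the drift field $v$ of $\cB(\cdot\midd\gamma)$ satisfies
\begin{equation}\label{eq:PL}
\cB(\mu\midd\gamma)\leq C\|v\|_\mu^2\qquad\text{for every }\mu\in\PRd\text{ with density at most }M .
\end{equation}
If $F=\cB(\cdot\midd\gamma)$, $\tau=1/b$ and $\mu_0$ has density at most $M$, then $f_k$ converges to a map $f^\star$ with $f^\star_*\rho_0=\gamma$, and
\[
\W_2(\mu_k,\gamma)\leq\|f_k-f^\star\|_{\rho_0}\leq Ce^{-k/C}\,\W_2(\mu_0,\gamma).
\]
\end{proposition}

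The density bound is preserved thanks to the following lemma, which explains the choice $b=8d$. Let $\Sigma\coloneqq\{x:\Prob(\xi\neq0\midd X=x)>0\}$ be the set where the optimal plan splits mass.

\begin{lemma}[Splitting expands volume]\label{lem:volume}
Let $\mu,\gamma\in\PRd$ be absolutely continuous. Let $\tau=1/b$, $S\coloneqq(1-\tau)\id+\tau T$ and $J\coloneqq\log\det DS$.
\begin{enumerate}[(a),leftmargin=*]
\item If the densities of $\mu$ and $\gamma$ are at most $M$, so is that of $S_*\mu$.
\item If $\log\gamma$ is $\Lambda$-Lipschitz on $\R^d$, then $\int J\dd\mu\geq\tau\big(\mu(\Sigma)-\Lambda\|v\|_\mu\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost everywhere, $DT$ exists and is symmetric with spectrum in $[0,b]$. At $\mu$-almost every point of $\Sigma$, \eqref{eq:flat} shows that $b$ is an eigenvalue. At such a point,
\[
J\geq\log(1+\tau(b-1))+(d-1)\log(1-\tau)\geq\tau\Big(\frac{b-1}2-2(d-1)\Big)\geq2\tau .
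\]
Outside $\Sigma$ we have $Y=T(X)$. For every compact $A\subset\Sigma^c$, the area formula then gives
\[
\mu(A)\leq\gamma(T(A))\leq\int_A\gamma(T(x))\det DT(x)\dd x .
\]
Thus $\mu\leq(\gamma\circ T)\det DT$ almost everywhere on $\Sigma^c$. By concavity of $\log\det$,
\[
J\geq\tau\log\det DT\geq\tau\log\frac{\mu}{\gamma\circ T}\qquad\mu\text{-a.e. on }\Sigma^c .
\]
The map $S$ is a bi-Lipschitz bijection, and the density of $S_*\mu$ at $S(x)$ is $\mu(x)e^{-J(x)}$. This is at most $\mu$ on $\Sigma$ and at most $\mu^{1-\tau}(\gamma\circ T)^\tau$ on $\Sigma^c$, which proves (a). For (b), use $\log\gamma\circ T\leq\log\gamma+\Lambda|v|$ and
\[
\int_{\Sigma^c}\log\frac\mu\gamma\dd\mu\geq\int_{\Sigma^c}\Big(1-\frac\gamma\mu\Big)\dd\mu\geq-\mu(\Sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By \eqref{eq:split}, inequality \eqref{eq:PL} follows from $\E|\xi|^2\leq C\|v\|_\mu^2$. We prove this by showing that points with a small drift and a long split occupy little volume. Let $X'\coloneqq X+\xi/b$. By \eqref{eq:flat},
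\begin{equation}\label{eq:Xprime}
T(X')=Y,\qquad v(X')=v(X)+(1-1/b)\xi .
\end{equation}
We discard the $\mu$-null set of $x$ for which, given $X=x$, one of $\E\xi=0$, $Y\in\Omega$ or \eqref{eq:flat} fails. Fix $0<\theta\leq1/5$. The constants in Steps 1--3 do not depend on $\theta$. For $\ell\in2^{\mathbb Z}$ with $\ell\leq\operatorname{diam}\Omega$, set
\begin{gather*}
p(x)\coloneqq\Prob(\ell\leq|\xi|<2\ell\midd X=x),\qquad\kappa_\ell\coloneqq\Prob(|v(X')|\geq\ell/5),\\
A\coloneqq\{p>0,\ |v|\leq\theta^3\ell\},\qquad A'\coloneqq A\cap\{p\geq\theta\}.
\end{gather*}

\emph{Step 1: $A$ is covered by $n\leq C\kappa_\ell\ell^{-d}$ balls of radius $7\ell$.}
For $x\in A$, choose a value of $\xi$ with $\ell\leq|\xi|<2\ell$ for which \eqref{eq:flat} holds and $y\coloneqq T(x)+\xi\in\Omega$. Set $x'\coloneqq x+\xi/b$ and $u\coloneqq v(x')=y-x'$. Then $|u|\geq4\ell/5$.

Suppose that $T(\bar x)\in B(y-u/2,|u|/4)$ for some $\bar x$, and write $e\coloneqq y-T(\bar x)$. Monotonicity of $T$ gives $0\leq\langle e,x'-\bar x\rangle=\langle e,e-u+v(\bar x)\rangle$. Hence
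\[
\tfrac34|u|\,|v(\bar x)|\geq\langle e,v(\bar x)\rangle\geq\tfrac14|u|^2-|e-u/2|^2\geq\tfrac3{16}|u|^2,
\]
and so $|v(\bar x)|\geq\ell/5$.

The point $z_x\coloneqq T(x)+\frac12(1+\frac1b)\xi$ belongs to $\Omega$ by convexity. It satisfies $|z_x-x|\leq3\ell$ and $y-u/2=z_x-v(x)/2$, so $B(z_x,\ell/8)\subset B(y-u/2,|u|/4)$. As $Y=T(X')$, the event $Y\in B(z_x,\ell/8)$ implies $|v(X')|\geq\ell/5$. This event has probability at least $c\ell^d$, because $\Omega$ is convex and $\gamma\geq a$ on $\Omega$. For $7\ell$-separated points $x$, these events are disjoint. A maximal $7\ell$-separated subset of $A$ gives the claimed cover. In particular $|A|\leq C\kappa_\ell$.

\emph{Step 2: $|A'|\leq C\theta\kappa_\ell$.}
Let $x,\bar x\in A'$ be such that $h\coloneqq\bar x-x$ has norm at most $\theta^2\ell$. Write $\E_x$ for the expectation given $X=x$. Since $T$ is the $b$-Lipschitz gradient of a convex function, the map $P\coloneqq\id-T/b$ is $1$-Lipschitz and satisfies the cocoercivity inequality
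\[
\langle P(x_1)-P(x_2),T(x_1)-T(x_2)\rangle\geq0 .
\]
Apply it to $\bar x$ and $x+\xi/b$, noting that $P(x+\xi/b)=P(x)$ by \eqref{eq:flat}. With $w\coloneqq P(\bar x)-P(x)$, we get almost surely
\[
\langle w,\xi\rangle\leq\langle w,T(\bar x)-T(x)\rangle\leq b|h|^2 .
\]
Since $\E_x\xi=0$, it follows that $\E_x|\langle w,\xi\rangle|\leq2b\theta^4\ell^2$.

As $p(x)\geq\theta$, some coordinate satisfies $\E_x|\xi_i|\geq\theta\ell/d$. The vector $e_x\coloneqq\E_x[\operatorname{sign}(\xi_i)\xi]$ then has norm at least $\theta\ell/d$, and it does not depend on $\bar x$. The component of $w$ along $e_x$ is therefore at most $C\theta^3\ell$ in absolute value. The same holds for $h$, since
\[
w=(1-1/b)h-(v(\bar x)-v(x))/b .
\]
So $A'\cap B(x,\theta^2\ell)$ lies in a slab of width $C\theta^3\ell$, and its volume is at most $C\theta(\theta^2\ell)^d$. By Step 1, a maximal $\theta^2\ell$-separated subset of $A'$ has at most $Cn\theta^{-2d}$ points. Thus $|A'|\leq C\theta n\ell^d\leq C\theta\kappa_\ell$.

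\emph{Step 3: summing over scales.} Since $\mu\leq M$,
\[
\Prob(\ell\leq|\xi|<2\ell)=\int p\dd\mu\leq\mu(|v|>\theta^3\ell)+M\theta|A|+M|A'|\leq\mu(|v|>\theta^3\ell)+C\theta\kappa_\ell .
\]
Multiply by $4\ell^2$ and sum over $\ell$. Using $|\xi|\leq\operatorname{diam}\Omega$ and \eqref{eq:Xprime}, we obtain
\[
\E|\xi|^2\leq C\theta^{-6}\|v\|_\mu^2+C\theta\big(\|v\|_\mu^2+\E|\xi|^2\big).
\]
For small $\theta$, the last term is absorbed by the left-hand side. This proves \eqref{eq:PL}.

\emph{Step 4: the rate.} By Lemma~\ref{lem:volume}(a), every $\mu_k$ has density at most $M$. By \eqref{eq:descent} and \eqref{eq:PL}, $\cB(\mu_k\midd\gamma)$ decays geometrically. Summing $\|f_{k+1}-f_k\|_{\rho_0}\leq\tau\sqrt{2\cB(\mu_k\midd\gamma)}$ gives the result.
\end{proof}

\subsection{Arbitrary compactly supported targets}
We now drop all regularity of the target. It may be an empirical measure, have a disconnected support, or be carried by a submanifold.

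\begin{proposition}[Global convergence at every order]\label{prop:universal}
Let $\gamma$ be supported in $B(0,R)$ with $R\geq1$, and let $s\geq1$. There is an admissible divergence of order $s$, with constant $b$, such that the scheme with $\tau=1/b$ satisfies $\W_2(\mu_k,\gamma)\to0$ for every absolutely continuous $\mu_0\in\PRd$. If moreover $\int\log_+\mu_0\dd\mu_0<\infty$, then
\[
\W_2(\mu_k,\gamma)\leq Ck^{-1/(6s+22)}\qquad(k\geq1),
\]
where $C$ depends only on $d,R,s$ and on upper bounds for this integral and for the second moment of $\mu_0$.
\end{proposition}

The divergence blurs both measures at a scale determined by their distance. Wherever its gradient is small, a step then expands volume on average. Bounded second moments prevent this from going on for long.

\begin{proof}
\emph{Step 1: the divergence.} Let $\eps>0$ be small; it will be fixed in Step 3 in terms of $d$ and $R$. For $j\geq0$, set
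\[
\sigma_j\coloneqq(1+\eps j)^{-1/5},\qquad\delta_j\coloneqq\sigma_j-\sigma_{j+1},\qquad\eta_j\coloneqq\eps\sigma_j^3 .
\]
For small $\eps$ we have
\[
\delta_{j+1}\leq\delta_j\leq2\delta_{j+1},\qquad\tfrac\eps{10}\sigma_j^6\leq\delta_j\leq\eps\sigma_j^6,\qquad\sigma_j\leq2\sigma_{j+28},\qquad\sqrt d\,(\eta_j-\eta_{j+1})\leq\delta_j/4 .
\]
Let $\Xi$ have density proportional to $e^{-4(d+1)|x|}$, so that $\E|\Xi|^2\leq1/16$. Let $\gamma_j$ be the convolution of $\gamma$ with the law of $\sigma_j\Xi$. Then $\log\gamma_j$ is $4(d+1)/\sigma_j$-Lipschitz. For $X\sim\mu$, let $\mu^j$ be the law of $X+\eta_jN$, and put
\[
r_j(\mu)\coloneqq\sqrt{2\cB(\mu^j\midd\gamma_j)},\qquad u_j(\mu)\coloneqq r_j(\mu)-\sigma_j .
\]
Lemma~\ref{lem:structure}(c) gives $|r_{j+1}-r_j|\leq\delta_j/2$. Hence
\begin{equation}\label{eq:incr}
\tfrac12\delta_j\leq u_{j+1}-u_j\leq\tfrac32\delta_j,\qquad\lim_{j\to\infty}u_j=\sqrt{2\cB(\mu\midd\gamma)} .
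\end{equation}
Let $\chi_0(t)\coloneqq\min\{t,1\}_+$ and $\chi_j(t)\coloneqq\min\{t,1,7-t\}_+$ for $j\geq1$. With $a_j\coloneqq a\sigma_j^{3s+8}$ and $a>0$, define
\begin{equation}\label{eq:F}
F(\mu)\coloneqq\sum_{j\geq0}a_j\int_0^{r_j(\mu)}\chi_j\Big(\frac{r-\sigma_j}{\delta_j}\Big)\,r\dd r .
\end{equation}
By \eqref{eq:incr}, all $u_j$ are negative if $\mu=\gamma$, and some are positive otherwise. So $F$ vanishes exactly at $\gamma$.

Let $v_j$ and $U_j$ be the fields that Lemma~\ref{lem:noise} associates with $\cB(\mu^j\midd\gamma_j)$. The $j$-th term of \eqref{eq:F} has drift field $w_jU_j$, where $w_j\coloneqq a_j\chi_j(u_j/\delta_j)$. The weight $w_j$ is $a_j/\delta_j$-Lipschitz in $f$ and constant on $\{r_j\geq8\sigma_j\}$, and $\|U_j\|_\mu\leq r_j$. The gradient of the lift of this term is therefore $a_j(b+8\sigma_j/\delta_j)$-Lipschitz. Also $|\Delta_h^mU_j|\leq C\eta_j^{1-s}|h|^s$.

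Since $\sum_j\sigma_j^6<\infty$, both $\sum_ja_j\sigma_j/\delta_j$ and $\sum_ja_j\eta_j^{1-s}$ converge. Once $\eps$ is fixed, we may thus choose $a$ so small that $\sum_ja_j\leq1$ and $F$ is admissible of order $s$ with constant $b$. Its drift field is $V_\mu=\sum_jw_jU_j$.

\emph{Step 2: levels.} For $\mu\neq\gamma$, let $i=i(\mu)$ be the first index with $u_i\geq\delta_i$. If $i\geq1$, then $u_i\leq5\delta_i$ by \eqref{eq:incr}. In all cases $w_i=a_i$. Again by \eqref{eq:incr}, $u_j\leq0$ for $j\leq i-14$ and $u_j\geq7\delta_j$ for $j\geq i+14$.

So $w_j>0$ only if $|j-i|<14$. The terms of \eqref{eq:F} below this range vanish, and those above it take their maximal values, which are positive. Comparing these values gives
\begin{equation}\label{eq:levels}
0<F(\mu')\leq F(\mu)\quad\Longrightarrow\quad i(\mu')>i(\mu)-28\quad\Longrightarrow\quad\sigma_{i(\mu)}\geq\tfrac12\sigma_{i(\mu')} .
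\end{equation}
If $i\geq1$, we also have $\sqrt{2\cB(\mu\midd\gamma)}\leq r_i+\sigma_i/2\leq7\sigma_i$, so $\W_2(\mu,\gamma)\leq8\sigma_i$.

\emph{Step 3: volume growth.} Let $\mu\neq\gamma$, $\sigma\coloneqq\sigma_{i(\mu)}$ and $S\coloneqq\id+\tau V_\mu$. We claim that
\begin{equation}\label{eq:growth}
\int\log\det DS\dd\mu\geq c\,\sigma^{3s+10}-C\sigma^{-1}\|V_\mu\|_\mu .
\end{equation}
Until $\eps$ is fixed, constants depend only on $d$ and $R$. Let $T_j,\xi_j,\Sigma_j$ be associated with the pair $(\mu^j,\gamma_j)$. Write
\[
q_j\coloneqq\mu^j(\Sigma_j),\qquad n_j\coloneqq\|v_j\|_{\mu^j},\qquad w\coloneqq\sum_jw_j\in[a_i,1].
\]
We have
\[
DS(x)=(1-w)I+\sum_jw_j\,\E\big[(1-\tau)I+\tau DT_j(x+\eta_jN)\big].
\]
By concavity of $\log\det$ and Lemma~\ref{lem:volume}(b),
\begin{equation}\label{eq:jensen}
\int\log\det DS\dd\mu\geq\tau\sum_jw_j\big(q_j-4(d+1)n_j/\sigma_j\big).
\end{equation}

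Consider an index with $w_j>0$, so that $r_j>\sigma_j$ and $\sigma/2\leq\sigma_j\leq2\sigma$. The conditional variance vanishes outside $\Sigma_j$, and on $\Sigma_j$ it is at most the conditional second moment. Hence
\[
\E|\xi_j|^2\leq2R^2q_j+2\int(|y|-R)_+^2\dd\gamma_j(y)\leq2R^2q_j+\sigma_j^2/8 .
\]
By \eqref{eq:split}, $q_j\geq\sigma_j^2/(4R^2)$ whenever $n_j\leq\sigma_j/2$. In all cases $q_j\geq\sigma_j(\sigma_j-2n_j)/(4R^2)$, and so
\begin{equation}\label{eq:qj}
q_j-4(d+1)n_j/\sigma_j\geq c\sigma^2-Cn_j/\sigma .
\end{equation}

It remains to compare $n_j$ with $\|V_\mu\|_\mu$. As $v_j$ is $b$-Lipschitz, $v_j(X+\eta_jN)$ is within $C\eta_j$ of $U_j(X)$ in $L^2$. Suppose that $w_{j'}>0$ for another index $j'$. One of $j,j'$ is at least $1$, so one of $r_j,r_{j'}$ is at most $8$, and the second moment of $\mu$ is at most $C$. Lemma~\ref{lem:structure}(b,c) then gives
\[
\|U_j-U_{j'}\|_\mu\leq C\big(\eta_j+\eta_{j'}+|\sigma_j-\sigma_{j'}|^{1/2}\big)\leq C\sqrt\eps\,\sigma^3 .
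\]
Since $V_\mu/w$ is a convex combination of the $U_{j'}$ with $w_{j'}>0$, we get $n_j\leq\|V_\mu\|_\mu/w+C\sqrt\eps\,\sigma^3$. Insert this in \eqref{eq:qj} and fix $\eps$ small. The right-hand side of \eqref{eq:jensen} is then at least $cw\sigma^2-C\sigma^{-1}\|V_\mu\|_\mu$. As $w\geq a\sigma^{3s+8}$, this proves \eqref{eq:growth}.

\emph{Step 4: conclusion.} We may assume that no $\mu_k$ equals $\gamma$, since the scheme would stop there. By \eqref{eq:descent} and the term $j=0$ of \eqref{eq:F}, the second moments of the $\mu_k$ are bounded. With Step 2, this gives $\W_2(\mu_k,\gamma)\leq C\sigma_{i(\mu_k)}$.

Each $S_k\coloneqq\id+\tau V_{\mu_k}$ is a diffeomorphism with $(1-\tau)I\preceq DS_k\preceq2I$. For $X_0\sim\mu_0$ and $X_{k+1}=S_k(X_k)$, let
\[
A_K\coloneqq\sum_{k<K}\int\log\det DS_k\dd\mu_k=\E\log\frac{\mu_0(X_0)}{\mu_K(X_K)} .
\]
The last logarithm is at most $dK$. If $\phi$ is the standard Gaussian density, then $-\log\mu_K\leq\phi/\mu_K-\log\phi$. The right-hand side is nonnegative and has bounded integral against $\mu_K$. Therefore
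\[
A_K\leq\E\min\{dK,\log_+\mu_0(X_0)\}+C .
\]
This bound is $o(K)$ by dominated convergence, and it is $O(1)$ if $\int\log_+\mu_0\dd\mu_0<\infty$.

Now let $\sigma\coloneqq\sigma_{i(\mu_K)}$. By \eqref{eq:levels}, $\sigma_{i(\mu_k)}\geq\sigma/2$ for all $k<K$. By \eqref{eq:descent}, $\sum_{k<K}\|V_{\mu_k}\|_{\mu_k}\leq C\sqrt K$. Summing \eqref{eq:growth} gives $A_K\geq cK\sigma^{3s+10}-C\sqrt K/\sigma$, and so
\[
\sigma^{3s+11}\leq C\big(K^{-1/2}+(A_K)_+/K\big).
\]
Both assertions follow.
\end{proof}

\subsection{Back to neural networks}
As in \cite{dlv}, let $K_n\subset K_{n+1}$ be the sets of maps realized by growing networks, and let $\eps_n\to0$ be positive tolerances. We assume that $\bigcup_nK_n$ is dense in $\Lr$. Given $g^n_k\in K_n$, the stop-gradient target is $t^n_k\coloneqq g^n_k-\tau\nabla\widetilde F(g^n_k)$. We take any $g^n_{k+1}\in K_n$ with
\begin{equation}\label{eq:nets}
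\|g^n_{k+1}-t^n_k\|_{\rho_0}^2\leq\min\Big\{\inf_{g\in K_n}\|g-t^n_k\|_{\rho_0}^2+\eps_n,\ \|g^n_k-t^n_k\|_{\rho_0}^2\Big\}.
\end{equation}
In words, the new model nearly minimizes the drifting loss and does no worse than the current one. For a model that is linear in its parameters, one Gauss--Newton step achieves \eqref{eq:nets}. For other models, \eqref{eq:nets} is an assumption on the inner solver, like the one made in \cite{dlv}.

\begin{proposition}[Joint limit in width and time]\label{prop:nets}
Let $\gamma,F,\tau,f_0$ be as in Proposition~\ref{prop:sharp} with $\KL(\mu_0\midd\gamma)<\infty$, as in Proposition~\ref{prop:linear} with $\mu_0\leq M$, or as in Proposition~\ref{prop:universal} with $\mu_0$ absolutely continuous. If $g^n_0\to f_0$, then $\W_2(g^n_k{}_*\rho_0,\gamma)\to0$ as $\min\{n,k\}\to\infty$.
\end{proposition}

\begin{proof}
If $g^n_k\to f_k$ as $n\to\infty$, then $t^n_k\to f_{k+1}$, and density gives $g^n_{k+1}\to f_{k+1}$. So $g^n_k\to f_k$ for every $k$.

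Let $h\coloneqq g^n_{k+1}-g^n_k$. The second bound in \eqref{eq:nets} reads $\langle\nabla\widetilde F(g^n_k),h\rangle_{\rho_0}\leq-\|h\|_{\rho_0}^2/(2\tau)$. As $\tau\leq1/L$, the values $\widetilde F(g^n_k)$ are nonincreasing in $k$. Hence $\limsup_{n,k\to\infty}\widetilde F(g^n_k)\leq\inf_j\widetilde F(f_j)=0$.

In all three cases, $F\to0$ forces $\W_2\to0$. This follows respectively from \eqref{eq:Mlower}, from \eqref{eq:norm}, and from Step 2 of the proof of Proposition~\ref{prop:universal}.
\end{proof}

\section{Conclusion}

\noindent\textbf{Contribution.}
The explicit scheme can converge globally without any convexity of the lift, and the spatial regularity of the drift field limits its speed. For targets bounded above and below on a convex body, a Lipschitz drift field achieves a linear rate, and no admissible divergence of higher order does so uniformly over initial laws comparable to the target. For the Gaussian target and $s\geq3$, the best achievable $\cE_k$ is of order exactly $k^{-1/(s-1)}$.
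\smallskip

\noindent\textbf{Open questions.}
\emph{The remaining exponents.} We have not matched the lower bound for $1<s<3$, nor for non-Gaussian targets. For the targets of Proposition~\ref{prop:linear}, we only know that the best exponent at order $s>1$ lies between $1/(6s+22)$ and $1/(s-1)$.
\\\emph{Computation.} Our drift fields require solving weak transport problems against the population target, and our constants depend on the dimension. We make no claim about the cost of estimating these fields from samples.
\\\emph{Other drift fields and optimizers.} Proposition~\ref{prop:lower} relies on \eqref{eq:descent}. It does not cover drift fields that are not gradients, or optimizers with momentum.

\begin{thebibliography}{GRST17}
\small
\bibitem[ABC19]{abc} J.-J. Alibert, G. Bouchitt\'e and T. Champion. A new class of costs for optimal transport planning. \emph{European J. Appl. Math.} 30 (2019).
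\bibitem[AKSG19]{arbel} M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS} (2019).
\bibitem[BBP19]{bbp} J. Backhoff-Veraguas, M. Beiglb\"ock and G. Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations} 58 (2019).
\bibitem[CCCF26]{chizat} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem[Den+26]{deng} M. Deng, H. Li, T. Li, Y. Du and K. He. Generative modeling via drifting. Preprint (2026).
\bibitem[DLV26]{dlv} T. Dumont, T. Lacombe and F.-X. Vialard. Gauss--Newton drifting extends natural gradient descent. arXiv:2609.17167.
\bibitem[GJ20]{gj} N. Gozlan and N. Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120 (2020). arXiv:1808.02681.
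\bibitem[GRST17]{grst} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273 (2017).
\bibitem[HL26]{hardion} M. Hardion and T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726.
\bibitem[LR26]{lin} Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
\bibitem[MMS09]{mms} D. Matthes, R. J. McCann and G. Savar\'e. A family of nonlinear fourth order equations of gradient flow type. \emph{Comm. Partial Differential Equations} 34 (2009).
\bibitem[RSW26]{rsw} M. Rosenzweig, D. Slep\v{c}ev and L. Wang. Wasserstein gradient flows of Maximum Mean Discrepancy with energy kernels. arXiv:2608.01182.
\bibitem[SA26]{steph} A. St\'ephanovitch and E. Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193.
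\bibitem[Vil03]{villani} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society (2003).
\end{thebibliography}

\appendix

\section{Notation}

The set $\PRd$ consists of the probability measures with finite second moment, and $\W_p$ is the $p$-Wasserstein distance. We identify an absolutely continuous measure with its density. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, with the Frobenius norm for matrix fields. The Lebesgue measure of $A$ is $|A|$. A convex body is a compact convex set with nonempty interior. The positive constants $c$ and $C$ may change from line to line. All atomless standard probability spaces are isomorphic, so statements about lifts to $\Lr$ also hold on a product space carrying an independent Gaussian $N$.

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $\mathcal C_\gamma\subset\Lr$ be the set of barycentric projections $\omega\mapsto\int y\dd\pi_\omega(y)$ of the couplings $\pi$ of $\rho_0$ and $\gamma$. The couplings form a compact convex set. On it, $\pi\mapsto\int\langle u(\omega),y\rangle\dd\pi$ is continuous for bounded continuous $u$, hence for all $u\in\Lr$ by density. So $\mathcal C_\gamma$ is convex and weakly compact.

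Let $X=f$ have law $\mu$. The variables $\E[Y|X]$ with $Y\sim\gamma$ are exactly the $f$-measurable elements $g$ of $\mathcal C_\gamma$. The corresponding cost is
\[
\frac12\|f-g\|_{\rho_0}^2+\frac{b-1}{2b}\big(\|\id\|_\gamma^2-\|g\|_{\rho_0}^2\big)=\frac1{2b}\|bf-g\|_{\rho_0}^2-\frac{b-1}2\|f\|_{\rho_0}^2+\frac{b-1}{2b}\|\id\|_\gamma^2 .
\]
Conditioning on $f$ preserves $\mathcal C_\gamma$ and does not increase the distance to $bf$. The projection $Z$ of $bf$ onto $\mathcal C_\gamma$ is therefore $f$-measurable, and it comes from an optimal pair $(X,Y)$. Differentiating the squared distance to a closed convex set gives $\nabla\widetilde\cB(f\midd\gamma)=f-Z$.

For a second map $f'$ with projection $Z'$, firm nonexpansiveness gives $\|Z-Z'\|_{\rho_0}^2\leq b\langle Z-Z',f-f'\rangle_{\rho_0}$. Hence
\[
\|(f-Z)-(f'-Z')\|_{\rho_0}^2\leq\|f-f'\|_{\rho_0}^2+(1-2/b)\|Z-Z'\|_{\rho_0}^2\leq(b-1)^2\|f-f'\|_{\rho_0}^2 .
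\]

Set $P\coloneqq X-Z/b$, a function of $X$. The projection inequality $\langle P,g-Z\rangle_{\rho_0}\leq0$ for $g\in\mathcal C_\gamma$ says that $(P,Y)$ maximizes $\E\langle P,Y\rangle$ among the couplings of its marginals. By the Knott--Smith criterion \cite[Th.~2.12]{villani}, such a coupling satisfies $P\in\partial\psi(Y)$ almost surely, for some proper lower semicontinuous convex function $\psi$. The set $\{y:P\in\partial\psi(y)\}$ is closed and convex, and it depends only on $X$. So it contains $Z=\E[Y|X]$ and the whole segment $[Z,Y]$.

Let $T$ be the gradient of the Legendre transform of $\psi+|\cdot|^2/(2b)$. It is $b$-Lipschitz, and $T(x)=y$ if and only if $x-y/b\in\partial\psi(y)$. Taking $x=X+t\xi/b$ and $y=Z+t\xi$ proves (a). The spectrum of $Dv$ lies in $[-1,b-1]$, and \eqref{eq:split} follows from the definition of $\cB$. This completes (b).

For (c), the bound $\|\nabla\widetilde\cB\|_{\rho_0}^2\leq2\widetilde\cB$ shows that $\sqrt{2\cB}$ is $1$-Lipschitz in its first argument. Let $\delta\coloneqq\W_2(\gamma,\gamma')$. To any $Y\sim\gamma$ one can glue $Y'\sim\gamma'$ with $\E|Y-Y'|^2=\delta^2$. The square root of \eqref{eq:norm} is a norm in $Y-X$ dominated by the $L^2$ norm, which gives the Lipschitz bound in the second argument.

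The same gluing shows that $\mathcal C_\gamma$ and $\mathcal C_{\gamma'}$ are at Hausdorff distance at most $\delta$. If $Z$ and $Z'$ now denote the projections of $bf$ onto these two sets, then
\[
\langle bf-Z,Z'-Z\rangle_{\rho_0}\leq\delta\|bf-Z\|_{\rho_0},\qquad\langle bf-Z',Z-Z'\rangle_{\rho_0}\leq\delta\|bf-Z'\|_{\rho_0}.
\]
Add these inequalities and use $\|Z\|_{\rho_0}\leq\|\id\|_\gamma$ and $\|Z'\|_{\rho_0}\leq\|\id\|_{\gamma'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The lift is the composition of the $1$-Lipschitz affine map $f\mapsto\alpha f+\eta N$ with the lift of $\cB(\cdot\midd\gamma)$ on the product space. The chain rule gives the formula for $U$ and both Lipschitz bounds. Placing one derivative on $v$ and the others on the Gaussian kernel gives $\|D^mU\|_\infty\leq C_{d,m}\eta^{1-m}$. Together with the Lipschitz bound on $U$, this proves the estimate on $\Delta_h^mU$.

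Finally, $DU(x)=\alpha^2\eta^{-1}\E[v(\alpha x+\eta N)N^\top]$. By the Jensen and Bessel inequalities, both $|U(x)|^2$ and $\eta^2|DU(x)|^2$ are at most $\E|v(\alpha x+\eta N)|^2$. Integrate against $\mu$ and use \eqref{eq:split}.
\end{proof}

\end{document}
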